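# Optimal approximation of piecewise smooth functions by small changes of a random ReLU network

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how well ReLU networks approximate piecewise smooth functions when their parameters must stay close to the initialization. Take a network of width $n$ and depth $L$, initialized by the Kaiming scheme, by the Glorot scheme, or at zero, and let every weight and bias move by at most $M$. If $C/n\le M\le1$ and $L\ge C\log n/\log(nM)$, then with high probability the worst-case $L^p$ error has the exact order $(n^2L^2\log(nM))^{-\mu}$, where $\mu$ is an explicit exponent of the target class. The condition on the depth is necessary up to the constant. In particular, for each $a<1$ and all depths between a constant and a power of $n$, changes of size $n^{-a}$ are as effective as an unrestricted choice of the parameters, up to a constant factor.

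**Keywords:** ReLU networks, Approximation theory, Small weights, Random initialization, Piecewise smooth functions

**MSC Codes:** 41A25, 41A46, 68T07

## 1 Introduction

In this paper, we study the approximation of discontinuous functions by ReLU neural networks (NNs) with small parameters. Training starts from small random weights, whereas the simplest approximations of a jump use very large ones. For this reason, Shin et al. (2024, Theorem 6.1) modified the construction of Petersen and Voigtlaender (2018) so that all parameters are bounded by a prescribed $M\ge1$. In terms of the width $n$, their construction gives an error bound of order $n^{-\mu}$ at best, with $\mu$ as in (3.1) below.

Faster rates are known for smooth targets; see Yarotsky (2018), Lu et al. (2021), Shen et al. (2022), Siegel (2023) and Yang (2024). With parameters bounded by one, the optimal rate in width and depth was obtained by Ou et al. (2024) for univariate Lipschitz functions and by Nagler (2026) for all Hölder classes. These are the closest results to ours. However, the hidden weights of a standard initialization have size $n^{-1/2}$. A network with parameters bounded by one can therefore be very far from the point at which training starts.

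Networks near a random initialization have been studied by other methods. Bailey et al. (2019) and Ji et al. (2020) proved approximation bounds for shallow networks, and Bombari et al. (2022) studied memorization by deep ones. A random or frozen network can also be made to imitate a smaller network by pruning and perturbing it (Xiong et al., 2023), by tuning normalization layers (Giannou et al., 2023), or by low-rank updates (Zeng and Lee, 2023). To our knowledge, these methods do not yield the optimal rates in width and depth.

We show that the optimal rates are attained in a very small ball around the initialization, and we find the exact dependence of the error on the radius of the ball, down to radius $C/n$. At that radius, the changes are smaller than the initial hidden weights by a factor of order $\sqrt n$. The ball of radius one around zero is a special case, in which the bound $n^{-\mu}$ improves to the sharp order $(n^2L^2\log n)^{-\mu}$.

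In Section 2, we fix the networks and the initialization. In Section 3, we define the target class and state the results. Appendices A and B reduce the approximation problem to narrow networks and table look-ups, mostly by known techniques. Appendices C and D contain the main new argument, which performs these computations inside a random network. Appendix E completes the proofs.

## 2 Neural networks

Let $\phi(y)=\max\{y,0\}$ and $L\ge2$, and put $n_0=d$, $n_1=\dots=n_{L-1}=n$ and $n_L=1$. A parameter $\theta=\{W^\ell,b^\ell\}_{\ell=1}^L$, with $W^\ell\in\mathbb R^{n_\ell\times n_{\ell-1}}$ and $b^\ell\in\mathbb R^{n_\ell}$, defines
$$u^0=x,\qquad u^\ell=\phi(W^\ell u^{\ell-1}+b^\ell)\quad(1\le\ell<L),\qquad \mathcal R[\theta](x)=W^Lu^{L-1}+b^L .$$
The largest modulus of a weight or bias is denoted by $|\theta|_\infty$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm, and $\|\cdot\|_{\max}$ for the largest modulus of a matrix entry. Also, $[m]=\{1,\dots,m\}$, and $e_j$ is the $j$-th unit vector.

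**Assumption 2.1 (Initialization).** The initial parameter $\theta_0$ has zero biases and weight matrices $G^\ell=\sigma_\ell\Xi^\ell$, where $0\le\sigma_\ell\le n_{\ell-1}^{-1/2}$. The entries of $\Xi^1,\dots,\Xi^L$ are independent copies of a symmetric sub-Gaussian variable $\xi$ whose support contains an interval around zero.

This covers the normal and uniform versions of the Glorot scheme (Glorot and Bengio, 2010) and of the Kaiming scheme (He et al., 2015). It also covers $\theta_0=0$.

An $a\times b$ matrix $Y$ with independent centered entries of sub-Gaussian norm at most $\varsigma$ satisfies
$$\|Y\|\le C\varsigma(\sqrt a+\sqrt b+t)\quad\text{with probability at least }1-2e^{-t^2};\tag{2.1}$$
see Vershynin (2018, Theorem 4.4.5). Hence there is a constant $\Lambda\ge2$ such that, for $n\ge d$ and with probability at least $1-2Le^{-n}$,
$$\|\Xi^1\|\le\Lambda\sqrt n,\qquad\|G^\ell\|\le\Lambda\quad(2\le\ell\le L).\tag{2.2}$$

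## 3 Approximation theory with small changes of the weights

A simple example explains the scale $1/n$. A change of size $\kappa/n$, with $\kappa$ constant, cannot remove a typical Kaiming weight or even alter its sign. A prescribed sparse network therefore cannot be written over the random one. On the other hand, adding $\kappa/n$ to every entry of an $n\times n$ matrix is a perturbation of spectral norm $\kappa$. By (2.2), it dominates the random matrix in one direction when $\kappa$ is large. We will compute along a few such directions and use the individual weights for storage.

The targets are those of Petersen and Voigtlaender (2018), with the two smoothness indices chosen independently. For $\beta,B>0$, let $\underline\beta=\lceil\beta\rceil-1$. The class $\mathcal F_{\beta,D,B}$ consists of the functions on $[-1/2,1/2]^D$ whose derivatives of order at most $\underline\beta$ are bounded by $B$, and whose derivatives of order $\underline\beta$ are $(\beta-\underline\beta)$-Hölder with constant $B$.

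Let $d\ge2$ and $\Omega=[-1/2,1/2]^d$. A horizon function is, up to a permutation of the coordinates, the indicator of $\{x_1+\gamma(x_2,\dots,x_d)\ge0\}$ with $\gamma\in\mathcal F_{\beta,d-1,B}$. For $r\in\mathbb N$, a set $K\subset\Omega$ belongs to $\mathcal K_{r,\beta,d,B}$ if, for every $y\in\Omega$, its indicator $\mathbb I_K$ agrees with some horizon function on $\{x\in\Omega:|x-y|_\infty\le2^{-r}\}$. For $\alpha>0$ and $0<p<\infty$, put
$$\mathcal E=\{\mathbb I_Kg:\ K\in\mathcal K_{r,\beta,d,B},\ g\in\mathcal F_{\alpha,d,B}\},\qquad \mu=\min\Big\{\frac\alpha d,\ \frac{\beta}{p(d-1)}\Big\}.\tag{3.1}$$
The quantity of interest is
$$\mathrm{Err}(M)=\sup_{f\in\mathcal E}\ \inf_{|\theta-\theta_0|_\infty\le M}\|\mathcal R[\theta]-f\|_{L^p(\Omega)} .$$
Note that a single draw of $\theta_0$ has to serve all targets.

Our main theorem is the following. Throughout the paper, $c$ and $C$ denote positive constants that depend only on $d,r,\alpha,\beta,B,p$ and the law of $\xi$.

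**Theorem 3.1.** *Let Assumption 2.1 hold, and let $n\ge C$, $L\ge2$ and $0<M\le1$. The following statements hold with probability at least $1-Le^{-\sqrt n}$, and with certainty if $\theta_0=0$.*

*(a) If $M\ge C/n$ and $L\ge C\log n/\log(nM)$, then*
$$c\,\big(n^2L^2\log(nM)\big)^{-\mu}\le\mathrm{Err}(M)\le C\,\big(n^2L^2\log(nM)\big)^{-\mu}.$$

*(b) If $L\le c\log n/\log(2+nM)$, then $\mathrm{Err}(M)\ge c$.*

*(c) Without any restriction on the parameters, $\mathrm{Err}(\infty)\ge c\,(n^2L^2\log(nL))^{-\mu}$.*

For smooth targets, the approximation is uniform.

**Theorem 3.2.** *Let $d\ge1$. Under the hypotheses of Theorem 3.1(a), and with the same probability, every $g\in\mathcal F_{\alpha,d,B}$ admits a parameter $\theta$ with $|\theta-\theta_0|_\infty\le M$ and*
$$\sup_{x\in\Omega}|\mathcal R[\theta](x)-g(x)|\le C\big(n^2L^2\log(nM)\big)^{-\alpha/d}.$$

*Proof.* Both theorems are proved in Appendix E. □

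Substituting $M=n^{-a}$ in Theorem 3.1 shows that $a=1$ is the critical exponent.

**Corollary 3.3.** *Fix $0\le a<1$ and $b\ge1$. There is a constant $C'$, which also depends on $a$ and $b$, such that for $n\ge C'$ and $C'\le L\le n^b$,*
$$\mathrm{Err}(n^{-a})\le C'\,\mathrm{Err}(\infty).$$
*In contrast, $\mathrm{Err}(n^{-1})\ge c$ whenever $n\ge C$ and $L\le c\log n$. Each statement holds with probability at least $1-Le^{-\sqrt n}$.*

**Remark 3.4 (Comparison).** The class of Shin et al. (2024) is the case $\alpha=d\beta/(p(d-1+\beta))$, for which $\mu=\alpha/d$. The network built in their proof has width at least $2^{\frac d{d+\alpha}(2m+1)}$ and error bound $C2^{-\frac\alpha{d+\alpha}(2m+1)}$. This is the rate $n^{-\mu}$ quoted above. Theorem 3.1 with $\theta_0=0$ and $M=1$ doubles the exponent of the width and adds the optimal dependence on the depth. The same special case of Theorem 3.2 gives the rate of Nagler (2026, Theorem 3.1).

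**Remark 3.5 (Scope).** Under Assumption 2.1, the condition $M\ge C/n$ cannot be weakened beyond the constant. Indeed, if $\theta_0=0$ and $M\le1/(2n)$, induction on the layers gives $|\mathcal R[\theta]|\le(d+2)M$ on $\Omega$ at every depth. We do not decide whether a Kaiming or Glorot network of depth much larger than $\log n$ can manage with $M=o(1/n)$. The theorems assert the existence of real parameters and make no claim that gradient descent finds them.

## Appendix A Approximation of elementary functions with narrow NNs

In Appendices A, B and D, we fix positive integers $k$ and $T$ and put
$$q=2^{k+1},\qquad w=\lfloor n/2\rfloor,\qquad N_0=w^2T^2k .$$
We assume that $C\le n\le q^T$, so that $N_0\le q^{5T}$. Implied constants never depend on $q$, $T$, $n$ or the target.

A *circuit* is a ReLU network with $O(1)$ inputs and outputs, width $O(q)$, depth $O(T)$, weights bounded by $q^{O(1)}$ and biases bounded by $q^{O(T)}$. Since $y=\phi(y)-\phi(-y)$, a bounded number of circuits can be composed or run in parallel to form a circuit. Multiplication by a constant of modulus at most $q^{O(T)}$ can be spread over $O(T)$ layers. Thus circuits realize all networks of bounded size with parameters bounded by $q^{O(T)}$, including minima, maxima and medians of $O(1)$ numbers.

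Let $Z(y)=\operatorname{dist}(y,2\mathbb Z)$. The next two lemmas are versions of the sawtooth and bit extraction constructions of Yarotsky (2017), Bartlett et al. (2019) and Lu et al. (2021). Bit extraction with controlled weights appears in Ou et al. (2024).

**Lemma A.1 (Folding, integer part, polynomials).** *Let $Y\ge1$ and $0<\delta\le1$ satisfy $Y,\delta^{-1}\le q^{O(T)}$. There are circuits that compute*

1. *$Z(q^ty)$ for $y\in[0,1]$, where $t=O(T)$ is a given integer;*
2. *$\lfloor y\rfloor$ for all $y\in[0,Y]$ whose fractional part is at most $1-\delta$;*
3. *the value of a polynomial of bounded degree up to an error $\delta$, where the $O(1)$ variables and coefficients are inputs in $[-Y,Y]$.*

*Proof.* Let $\psi:[0,1]\to[0,1]$ be continuous and affine on each interval $[a/q,(a+1)/q]$. Then $\psi$ is a constant plus a combination of the $q$ neurons $\phi(y-a/q)$, with coefficients of modulus at most $2q$. This applies to $Z(qy)$. Since $Z$ is even and $2$-periodic, we have $Z(qZ(y))=Z(qy)$, which proves 1.

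After rescaling the input, part 1 computes $Z$ on $[0,Y+1]$. For $y$ as in 2, the quotient $\varsigma=(Z(y+\delta)-Z(y))/\delta$ equals $(-1)^{\lfloor y\rfloor}$. Hence
$$y-\lfloor y\rfloor=\phi\big(Z(y)-1+\varsigma\big)+\phi\big(-Z(y)-\varsigma\big).$$

For 3, let $\pi(y)=y(1-y)$, and let $\Pi$ be its piecewise linear interpolant at the points $a/q$. On $[0,1]$ we have $\pi(y)=\Pi(y)+q^{-2}\pi(Z(qy))$. Therefore $\sum_{0\le j<t}q^{-2j}\Pi(Z(q^jy))$ is within $q^{-2t}$ of $\pi(y)$. Rescaling and polarization give products. A bounded number of products, with $t=O(T)$ large enough, gives the polynomial. □

Part 2 also gives division with remainder by a fixed integer, for nonnegative integers up to $q^{O(T)}$.

**Lemma A.2 (Decoding).** *Let $m=O(kT)$. Fix integer intervals $I_1,\dots,I_m\subset[0,q^{O(T)}]$ and vectors $c_1,\dots,c_m$ of bounded dimension and norm at most $q^{O(T)}$. There are a circuit $\Psi$ and numbers $y_\omega\in[0,1]$, $\omega\in\{0,1\}^m$, such that*
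$$\Psi(y_\omega,i)=\sum_{\nu=1}^m\omega_\nu\,\mathbb I_{I_\nu}(i)\,c_\nu\qquad\text{for all }i\in\mathbb Z .$$

*Proof.* Group the bits, $k$ at a time, into $O(T)$ digits $a_0,a_1,\ldots\in\{0,\dots,q/2-1\}$. The map $Z(q\,\cdot)$ sends each interval $[2a/q,(2a+1)/q]$ onto $[0,1]$. By backward induction there is a number $y_\omega$ with $Z(q^ty_\omega)\in[2a_t/q,(2a_t+1)/q]$ for every $t$. These intervals are disjoint for different digits. Thus each bit of $a_t$ equals $\psi(Z(q^ty_\omega))$ for a fixed function $\psi$ as in the previous proof.

At stage $t$, the circuit extracts these $k$ bits. For $I_\nu=[u,u']$, it forms
$$\omega_\nu\mathbb I_{I_\nu}(i)=\phi\big(\omega_\nu-\phi(u-i)-\phi(i-u')\big).$$
It then updates the sum and applies $Z(q\,\cdot)$. A stage has width $O(q)$ and depth $O(1)$. To keep the weights bounded, divide all $c_\nu$ by a common factor and restore that factor at the end. □

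## Appendix B Approximation of smooth and piecewise smooth functions

A *table* is a map $\tau:[T]\times[w]^2\to[0,1]$. A *look-up* in $\tau$ takes $(t,i,j,y)$, where $y$ is a vector of bounded dimension. It returns $(\tau(t,i,j),y)$ if the address $(t,i,j)$ lies in $[T]\times[w]^2$. Otherwise it returns $(\zeta,y)$ with an arbitrary real $\zeta$. A *program* is a composition of $O(1)$ circuits and look-ups. An *output at $x$* is any value that the program can produce from $x$.

The next lemma stores Taylor polynomials through their increments. The idea goes back to Kolmogorov and Tikhomirov (1959). Network versions appear in Yarotsky and Zhevnerchuk (2020), Li et al. (2026) and Nagler (2026).

**Lemma B.1 (Piecewise polynomials).** *Fix $D$ and $\beta$. Let $R=\lceil\log_2N_0\rceil$ and $h^{-1}=R\lfloor N_0^{1/D}/R\rfloor$. Let $g\in\mathcal F_{\beta,D,B}$, $\varsigma\in[0,1)$ and $q^{-O(T)}\le\delta<1$. There is a program whose outputs at $x$ are within $CN_0^{-\beta/D}$ of $g(x)$ whenever all the numbers $(x_\nu+\frac12)/h+\varsigma$, $\nu\in[D]$, have fractional part at most $1-\delta$. The excluded set has measure at most $D\delta$.*

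*Proof.* Since $N_0$ is large, $N_0^{1/D}/2\le h^{-1}\le N_0^{1/D}$. Divide the cube into cells of side $h$ and number them lexicographically, with the first coordinate running fastest. Cut each row into *runs* of $R$ cells.

Consider a run whose first cell has lower corner $x_*$, and put $\tilde g(Y)=h^{-\beta}g(x_*+hY)$. For $0\le j<R$, take the Taylor polynomial of $\tilde g$ of degree $\underline\beta$ at $je_1$. Round its coefficients in the basis $(Y-je_1)^{\mathbf a}$ to integers, and call the result $p_j$. The derivatives of $\tilde g$ of order $\underline\beta$ have Hölder constant $B$. Hence, on the domain of $\tilde g$,
$$|\partial^{\mathbf a}(p_j-\tilde g)(Y)|\le C\qquad\text{if }|Y-je_1|_\infty\le1\text{ and }|\mathbf a|_1\le\underline\beta.\tag{B.1}$$

Integer translations preserve integer coefficients. By (B.1) at $Y=je_1$, the coefficients of $p_j-p_{j-1}$ in the basis $(Y-je_1)^{\mathbf a}$ are therefore bounded integers. The coefficients of $p_0$ are integers of size $O(h^{-\beta})$. Write each of these integers as a difference of two binary numbers. This describes the run by $O(R)$ bits. Each bit contributes a fixed polynomial $\pm2^l(Y-je_1)^{\mathbf a}$ to $p_j,\dots,p_{R-1}$.

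Group the runs into *pages* of $\lceil kT/R\rceil$ consecutive runs, padding the last page with zero bits. There are at most $N_0/(kT)=w^2T$ pages. As $R=O(kT)$, each page has $O(kT)$ bits. The monomial coefficients of the polynomial of the $i$-th cell of a page have the form in Lemma A.2, with the same $I_\nu$ and $c_\nu$ for all pages. Store the numbers $y_\omega$ of the pages in a table.

The program computes the cell with indices $\min\{\lfloor(x_\nu+\frac12)/h+\varsigma\rfloor,\,h^{-1}-1\}$. The lower corner of this cell is within $h$ of $x$ in every coordinate. Divisions with remainder give the address of the page, the position of the cell in the page, and $x_*$. The program looks up $y_\omega$ and decodes the coefficients. It evaluates the polynomial at $(x-x_*)/h$ up to an error of one and multiplies by $h^\beta$. The claim follows from (B.1). □

**Lemma B.2 (Smooth and piecewise smooth functions).**

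1. *Every $g\in\mathcal F_{\alpha,d,B}$ has a program whose outputs are within $CN_0^{-\alpha/d}$ of $g$ on all of $\Omega$.*
2. *Every $f\in\mathcal E$ has a program whose outputs always lie in $[-B,B]$ and are within $CN_0^{-\alpha/d}$ of $f$ outside a set of measure at most $CN_0^{-\beta/(d-1)}$.*

*Proof.* For 1, we take a median, as in Lu et al. (2021) and Nagler (2026). Apply Lemma B.1 with $\delta=1/(2d+1)$ and $\varsigma=0,\delta,\dots,2d\delta$. Each coordinate of $x$ violates the condition for at most one $\varsigma$. Hence at least $d+1$ of the $2d+1$ outputs are accurate, and so is their median.

For 2, let $f=\mathbb I_Kg$ and $\delta=N_0^{-\beta/(d-1)}$. Split $\Omega$ into $2^{rd}$ cubes of side $2^{-r}$ with centers $y_a$. On the $a$-th cube, $K$ is given by $x_{j_a}+\gamma_a\ge0$, where $\gamma_a\in\mathcal F_{\beta,d-1,B}$ is a function of the other coordinates. Let $\hat g$ and $\hat\gamma_a$ be outputs of the programs of Lemma B.1. Let $\chi$ be the truncation to $[0,1]$ of
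$$\delta^{-1}\max_a\ \min\{x_{j_a}+\hat\gamma_a,\ 2^{-r-1}-|x-y_a|_\infty\}.$$

Discard the sets excluded in Lemma B.1, the points within $\delta$ of a face of a cube, and the points with $|x_{j_a}+\gamma_a|\le C\delta$ for some $a$. These have total measure $O(\delta)$. On the remaining set, $\chi=\mathbb I_K$. The program returns $\max\{-B\chi,\min\{B\chi,\hat g\}\}$. □

## Appendix C Properties of the random initialization

We need positive vectors whose images under a random matrix have no large coordinate. Constant vectors would cost a factor $\sqrt{\log n}$ in the radius. The next lemma avoids this loss.

**Lemma C.1 (Flat vectors).** *There are $c_0,\delta_0\in(0,1/4]$, depending only on the law of $\xi$, with the following property. Let $n\ge C$ and $n^{2/3}\le s\le n$. Let $Y$ have $s$ columns, at most $2n$ rows, and entries $\varsigma_i\xi_{ij}$, where $0\le\varsigma_i\le n^{-1/2}$ and the $\xi_{ij}$ are independent copies of $\xi$. With probability at least $1-Ce^{-cs}$, every $S\subset[s]$ with $|S|\ge(1-\delta_0)s$ admits a vector $v$ such that*
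$$v_j\in[c_0,1]\ \ (j\in S),\qquad v_j=0\ \ (j\notin S),\qquad|Yv|_\infty\le C\sqrt{n/s}.$$

*Proof.* Let $\mathcal V_S$ be the box defined by the first two conditions. Fix a vector $y$ and put $u=Y^\top y$. The $u_j$ are independent, identically distributed and symmetric. If $\omega^2$ is their variance, their sub-Gaussian norm is at most $C\omega$.

Suppose that $\omega>0$. The Paley–Zygmund inequality gives $\mathbb P(u_j\le-\omega/2)\ge4\delta_0$ for a constant $\delta_0>0$. By Hoeffding's inequality, with probability at least $1-2e^{-c_1s}$, at least $2\delta_0s$ coordinates satisfy $u_j\le-\omega/2$, and also $\sum_j|u_j|\le2\omega s$. Here $c_1\in(0,1]$ is a constant.

Put $c_0=\delta_0/4$. On $S$, choose $v_j=1$ where $u_j<0$ and $v_j=c_0$ elsewhere. Then $\langle u,v\rangle\le-\delta_0s\omega/2+2c_0\omega s=0$. Thus
$$\min_{v\in\mathcal V_S}\langle y,Yv\rangle\le0\qquad\text{for all admissible }S.\tag{C.1}$$
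If $\omega=0$, then (C.1) is trivial.

We now use Maurey's sampling argument. A vector in the unit $\ell^1$ ball is the mean of a random vector with values in $\{\pm e_i\}$. It is therefore within Euclidean distance $t^{-1/2}$ of an average of $t$ such vectors. For $t\le n$, the number of these averages is at most
$$\binom{4n+t}{t}\le(5en/t)^t\le e^{4\sqrt{nt}}.$$
Take $t=\lfloor c_1^2s^2/(64n)\rfloor$, which is at least $cs^2/n$. With probability at least $1-2e^{-c_1s/2}$, (C.1) holds for all the averages. Also, $\|Y\|\le C$ with probability at least $1-2e^{-n}$, by (2.1). The minimax theorem now gives
$$\min_{v\in\mathcal V_S}|Yv|_\infty=\max_{|y|_1\le1}\min_{v\in\mathcal V_S}\langle y,Yv\rangle\le t^{-1/2}\|Y\|\sqrt s\le C\sqrt{n/s}.\qquad\square$$

The weights of the first layer may have size one and cannot be cancelled. Instead, we recover the input from the random features.

**Lemma C.2 (First layer).** *Let $\rho=\sigma_1+1/n\in[1/n,2]$. With probability at least $1-Ce^{-cn}$, there is a matrix $W^1$ with $\|W^1-G^1\|_{\max}\le1/n$ such that $h^1(x)=\rho^{-1}\phi(W^1x)$ has the following properties.*

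1. *The map $h^1$ is $\Lambda\sqrt n$-Lipschitz, and $\sum_ih^1_i(x)\ge cn|x|$.*
2. *A ReLU network of bounded size, with bounded parameters, recovers $x$ from a vector $y(x)$ formed by $2d^2$ fixed coordinates of $h^1(x)$.*

*Proof.* Choose $0<\varrho\le1/2$ with $[-2\varrho,2\varrho]$ in the support of $\xi$. For each of the $2d$ vectors $a\in\{\pm e_1,\dots,\pm e_d\}$, the vectors $\varrho(a+e_j/4)$, $j\in[d]$, form a basis. If $a\cdot x=|x|_\infty$, their inner products with $x$ are all at least $\frac34\varrho|x|_\infty$.

Fix small disjoint balls in $[-1,1]^d$ around these $2d^2$ vectors. If the balls are small enough, any choice of one row vector from each ball gives matrices $A_a$ with
$$\|A_a^{-1}\|\le C,\qquad\max_a\min_j(A_ax)_j\ge c|x|\quad\text{for all }x.$$
With the stated probability, each ball contains at least $cn$ rows of $\Xi^1$, and $\|\Xi^1\|\le\Lambda\sqrt n$. For every row $\Xi^1_i$ that lies in a ball, set $W^1_i=\rho\,\Xi^1_i$. Leave the other rows of $G^1$ unchanged. This proves 1.

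For 2, select one row from each ball. Put $y_a=\phi(A_ax)$, $m_a=\min_j(y_a)_j$ and $m_*=\max_am_a\ge c|x|$. We claim that, for a large constant $C'$,
$$x_j=\min_a\big\{(A_a^{-1}y_a)_j+C'(m_*-m_a)\big\}.$$
This is clear for $x=0$, so let $x\ne0$. If $m_a>0$, then $A_a^{-1}y_a=x$. The corresponding term is then at least $x_j$, with equality when $m_a=m_*$. If $m_a=0$, the term is at least $(C'c-C)|x|\ge x_j$. □

## Appendix D Emulation of programs near the initialization

**Proposition D.1.** *Fix $A\ge1$ and the implied constants in the definition of a program. There is a constant $C_*$ with the following property. Suppose that*
$$q\ge C_*,\qquad q^{C_*}\le n\le q^T,\qquad L\ge C_*T.$$
*Then, with probability at least $1-Le^{-\sqrt n}$, (2.2) holds and every scalar-valued program on $\Omega$ admits a parameter $\theta$ such that*

1. *$|\theta-\theta_0|_\infty\le q^{C_*}/n$;*
2. *for every $x\in\Omega$, the value $\mathcal R[\theta](x)$ is within $q^{-AT}$ of an output of the program at $x$.*

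*If $\theta_0=0$, such a parameter always exists.*

*Proof.* Let $\lambda=q^{K}$, where the integer $K\ge2$ is chosen in Step 5. The constant $C_*$ is chosen last. No implied constant below depends on $K$ or $C_*$. We may assume $q\ge\max\{\Lambda,1/c_0\}$, so that $\nu:=\Lambda/\lambda\le q^{1-K}\le1/4$.

Each neuron of a circuit will be represented by a block of neurons, called a register. The random weights create noise, which we keep orthogonal to the registers. In the first part of the network, the registers grow faster than the noise. In the second part, both shrink until the noise is negligible.

**Step 1: Registers.** Let $m=O(q)$ exceed the widths of all circuits used below by a sufficiently large constant, and put $s=\lfloor n/(mq^3)\rfloor$. Then $s\ge n^{2/3}$ and $n/s\le q^{O(1)}$. Fix disjoint sets $J_1,\dots,J_m\subset\{w+1,\dots,n\}$ of size $s$, with union $J$. The neurons with indices in $[w]$ are called *storage neurons*. By (2.1), outside an event of probability $2Le^{-s}$, the $J\times J$ submatrices satisfy
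$$\|G^\ell_{JJ}\|\le Cq^{-3/2}\le1/q\qquad(2\le\ell<L).\tag{D.1}$$

For $2\le\ell<L$, we will choose a set $S^\ell\subset J$ with $|S^\ell\cap J_a|\ge(1-\delta_0)s$ for all $a\in[m]$. We will also choose vectors $v_a^\ell\in\mathbb R^n$, with entries in $[c_0,1]$ on $S^\ell\cap J_a$ and zero elsewhere, such that
$$|G^{\ell+1}v_a^\ell|_\infty\le C\sqrt{n/s},\qquad|(G^\ell)^\top v_a^\ell|_\infty\le C\sqrt{n/s}.\tag{D.2}$$
To obtain the vectors, apply Lemma C.1 to the columns $J_a$ of the matrix formed by stacking $G^{\ell+1}$ and $(G^\ell)^\top$. Outside an event of probability $CLme^{-cs}$, suitable vectors exist for every admissible $S^\ell$, however that set depends on the weights. We take the suitable vector of least norm, so that $v_a^\ell$ is determined by $S^\ell$, $G^\ell$ and $G^{\ell+1}$.

Let $V_\ell$ have the columns $v_a^\ell$, and let $U_\ell$ have the columns $v_a^\ell/|v_a^\ell|^2$. Then $P_\ell=V_\ell U_\ell^\top$ and $Q_\ell=I-P_\ell$ are orthogonal projections. Put $P_1=0$ and $Q_1=I$.

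The sets $S^\ell$ are defined recursively. Take $W^1$ and $h^1$ from Lemma C.2, and put $\psi^1=h^1$. For $2\le\ell\le T+1$, let
$$S^\ell=\{i\in J:\ |(G^\ell\psi^{\ell-1}(x))_i|\le C_1|x|\text{ for all }x\in\mathbb R^d\},\qquad g^\ell=\lambda^{-1}G^\ell Q_{\ell-1}\psi^{\ell-1}.$$
Obtain $\psi^\ell$ from $g^\ell$ by applying $\phi$ to the coordinates outside $S^\ell$. For $\ell>T+1$, put $S^\ell=J$. The recursion stops if a required vector does not exist. Each $\psi^\ell$ is positively homogeneous and, under (2.2), $\Lambda\sqrt n$-Lipschitz.

The map $\psi^{\ell-1}$ involves only the vectors $v_a^j$ with $j\le\ell-2$. It is therefore determined by $\Xi^1,\dots,\Xi^{\ell-1}$, as is the event that it is defined and $\Lambda\sqrt n$-Lipschitz. Condition on these matrices, within that event. The processes $x\mapsto(G^\ell\psi^{\ell-1}(x))_i$ are independent for different $i$ and vanish at zero. Their increments have sub-Gaussian norm at most $C|x-x'|$.

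By Dudley's inequality (Vershynin, 2018, Section 8.1), the supremum of the modulus of such a process on the unit ball of $\mathbb R^d$ has expectation at most $C$. For a large constant $C_1$, Markov's inequality gives $\mathbb P(i\notin S^\ell)\le\delta_0/2$. By Hoeffding's inequality, $S^\ell$ is admissible except with probability $me^{-cs}$.

All the failure probabilities, including those of (2.2) and Lemma C.2, sum to at most $CLne^{-cs}\le Le^{-\sqrt n}$. None of these events depends on the program. If $\theta_0=0$, only the conditions on the auxiliary matrix $\Xi^1$ can fail, and we fix a value of $\Xi^1$ that satisfies them. The rest of the proof is deterministic.

**Step 2: Form of the layers.** The $v_a^\ell$ have disjoint supports and satisfy $|v_a^\ell|^2\ge c_0^2s/2\ge1$. Thus (D.2) gives
$$\|U_\ell\|_{\max},\ \|G^{\ell+1}P_\ell\|_{\max},\ \|P_\ell G^\ell\|_{\max}\le q^{O(1)}/n.\tag{D.3}$$
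Moreover, each row of $P_\ell$ has $\ell^1$ norm at most $1/c_0$. For $2\le\ell<L$, we use the weights
$$W^\ell=Q_\ell G^\ell Q_{\ell-1}+\lambda_\ell X^\ell,\qquad0<\lambda_\ell\le\lambda,\qquad\|X^\ell\|_{\max}\le q^{O(1)}/n.\tag{D.4}$$
The only nonzero bias is $b^2=\rho\lambda V_2e_2/n$. The output layer is
$$W^L=G^LQ_{L-1}+(e_2-e_3)^\top U_{L-1}^\top.$$
We have $G^\ell-Q_\ell G^\ell Q_{\ell-1}=P_\ell G^\ell+Q_\ell G^\ell P_{\ell-1}$. Hence (D.3) gives $|\theta-\theta_0|_\infty\le q^{K+O(1)}/n$, which is assertion 1.

Normalize the states by $u^\ell=\rho\lambda_2\cdots\lambda_\ell\,h^\ell$. Apart from the bias in layer 2,
$$h^\ell=\phi(X^\ell h^{\ell-1}+H^\ell h^{\ell-1}),\qquad H^\ell=\lambda_\ell^{-1}Q_\ell G^\ell Q_{\ell-1}.$$
We call $(U_\ell^\top h^\ell)_a\ge0$ the *content* of register $a$, and $Q_\ell h^\ell$ the *noise*. Register $a$ *receives* $\zeta_a$ if $X^\ell h^{\ell-1}$ equals $\zeta_av_a^\ell$ on $J_a$. By (D.3), the bound in (D.4) lets us feed any linear combination of the previous contents, with coefficients bounded by $q^{O(1)}$, to each register and to each neuron outside $J$.

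Until Step 6 we take $\lambda_\ell=\lambda$. The vector $g=H^\ell h^{\ell-1}$ is then orthogonal to all $v_a^\ell$ and satisfies $|g|\le\nu|Q_{\ell-1}h^{\ell-1}|$. We use two rules.

- **(R1)** If $X^\ell h^{\ell-1}=V_\ell\zeta$, then $|h^\ell_i-(V_\ell\phi(\zeta))_i|\le|g_i|$ for all $i$. In particular, the noise contracts by the factor $\nu$. A noiseless state leads to the noiseless state with contents $\phi(\zeta)$.
- **(R2)** If $|g|\le c_0$ and register $a$ receives $\zeta_a$ with $|\zeta_a|\ge1$, then its content is exactly $\phi(\zeta_a)$.

Rule (R1) holds because $\phi$ is 1-Lipschitz and $\phi(V_\ell\zeta)=V_\ell\phi(\zeta)$. In (R2), the preactivations on the support of $v_a^\ell$ are all nonnegative or all nonpositive. The claim then follows from $\langle v_a^\ell,g\rangle=0$.

In Steps 3 and 4 we describe an *ideal run*, in which $h^\ell$ is replaced by $P_\ell h^\ell$ at $O(1)$ specified layers. Step 5 removes these projections.

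**Step 3: Reading the input.** Let $y(x)$ be as in Lemma C.2, and put
$$\omega(x)=\frac{q^{C_2}}n\sum_ih_i^1(x),\qquad z(x)=\omega(x)(1,\dots,1)+\frac1n\big(0,1,y(x),0,\dots,0\big)\in\mathbb R^m.$$
Choose $X^2$ so that $X^2h^1+V_2e_2/n=V_2z(x)$, as (D.4) permits. Take $X^\ell=V_\ell U_{\ell-1}^\top$ for $3\le\ell\le T+1$. We claim that
$$h^\ell=V_\ell z(x)+Q_\ell\psi^\ell(x)\qquad(2\le\ell\le T+1).\tag{D.5}$$

By induction, the preactivation of layer $\ell$ is $V_\ell z+g^\ell-P_\ell g^\ell$. Outside $S^\ell$ it equals $g^\ell$. For $i\in S^\ell$, the definition of $S^\ell$ and (D.3) give
$$|g_i^\ell|\le C_1|x|+\|G^\ell P_{\ell-1}\|_{\max}\,|\psi^{\ell-1}(x)|_1\le q^{O(1)}|x|.$$
The same bound, up to the factor $1/c_0$, holds for $(P_\ell g^\ell)_i$. On the other hand, $(V_\ell z)_i\ge c_0\omega(x)\ge cq^{C_2}|x|$. For a large constant $C_2$, the preactivation is therefore nonnegative on $S^\ell$. Since $P_\ell g^\ell=P_\ell\psi^\ell$, this proves (D.5).

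We project at layer $T+1$. By (R1), the noise removed has norm at most $\nu^T|h^1(x)|\le\nu^Tq^{O(T)}$. The state is now noiseless, so (R1) lets the registers execute a narrow network exactly.

Subtract the first register from the others to obtain $(1,y(x))/n$. In $O(T)$ further layers, amplify this to $(\Gamma,y(x))$. Here $\Gamma\le q^{O(T)}$ is a constant exceeding $T$ and the moduli of all circuit biases. From now on, one register keeps $\Gamma$, and additive constants are implemented by weights on that register. We recover $x$ by Lemma C.2 and run the circuits of the program. It remains to implement the look-ups.

**Step 4: Look-ups.** Two hidden layers can store on the order of $w^2$ values; see, for example, Yun et al. (2019) and Daubechies et al. (2022). Here the random weights add a much larger term to each stored value. We deal with this term by prescribing the sum only modulo a small period.

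First truncate the address $(t,i,j)$ to the box $[1,T]\times[1,w]^2$, which does not alter a valid address. Keep each coordinate $y'$ of the remaining data as the pair $1+\phi(y')$, $1+\phi(-y')$. Set one more register, the accumulator, to $1$. These registers and $\Gamma$ have contents at least one and are copied from layer to layer.

Let $\epsilon=n^{-2}$. Let $E^1,\dots,E^T$ be $w\times w$ matrices with $\|E^{t'}\|_{\max}\le1/n$, to be chosen below. For each $t'=1,\dots,T$ we use a block of four layers. In the following list, $h$ denotes the state of the preceding layer.

1. Two spare registers receive $t-t'$ and $t'-t$. Let $\Delta\ge0$ be the sum of their contents.
2. A spare register receives $1+\Delta$. Storage neuron $b$ receives $\epsilon^2(j-b+1)-\Delta$.
3. Storage neuron $l$ receives $\epsilon(i-l+\frac12)-\Delta+\sum_{b\le w}E^{t'}_{lb}h_b$.
4. The accumulator receives its content plus $\frac1n\sum_{l\le w}h_l$.

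These layers obey (D.4).

We first bound the noise for an arbitrary address in the box. As long as the noise is at most $c_0$, rule (R2) shows that the copied registers and the register holding $1+\Delta$ are exact. The input of a storage neuron is then at most $\epsilon w$, apart from the terms involving $E^{t'}$ and $H^\ell$. On the storage neurons the state equals the noise, and $\|E^{t'}\|\le1/2$. Consequently,
$$|Q_\ell h^\ell|\le(\nu+\tfrac12)|Q_{\ell-1}h^{\ell-1}|+\epsilon w^{3/2}.$$
By induction, the noise never exceeds $4\epsilon w^{3/2}\le2n^{-1/2}\le c_0$. Thus $\Gamma$ and the remaining data are preserved at every address.

Now let the address be valid. If $t'\ne t$, then (R2) gives $\Delta=|t-t'|\ge1$. The storage preactivations in the second and third layers of the block are at most $\epsilon w-1+c_0<0$. Such a block adds nothing to the accumulator and keeps a noiseless state noiseless.

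Block $t$ therefore starts from a noiseless state and has $\Delta=0$. After its second layer, the noise is the vector $a$ supported on $[w]$ with $a_b=\epsilon^2\phi(j-b+1)$. In its third layer, which has some index $\ell$, storage neuron $l$ has preactivation
$$\epsilon(i-l+\tfrac12)+(H^\ell a)_l+(E^ta)_l .$$
The last two terms have total modulus at most $|a|\le\epsilon^2w^{3/2}<\epsilon/2$. Hence neuron $l$ is active exactly when $l\le i$. The accumulator increases by
$$I(t,i,j)=F(t,i,j)+n^{-5}\sum_{l\le i}\sum_{b\le j}(j-b+1)E^t_{lb}\in[0,1],$$
where $F$ does not depend on $E^1,\dots,E^T$.

Given an array $D^t:[w]^2\to[0,1]$, extend it by zero to nonpositive indices. Put $E^t=(8n)^{-1}\nabla_1\nabla_2^2D^t$, where $\nabla_1$ and $\nabla_2$ are backward differences in the two indices. Then $\|E^t\|_{\max}\le1/n$, and the sums telescope to
$$I(t,i,j)=F(t,i,j)+\frac{D^t(i,j)}{8n^6}.$$
Since $q^{7T}/(8n^6)\ge2$, the number $q^{7T}I(t,i,j)$ covers a full period of $Z$ as $D^t(i,j)$ runs through $[0,1]$. We can thus choose each $D^t(i,j)$ separately so that
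$$Z\big(q^{7T}I(t,i,j)\big)=\tau(t,i,j).$$

After the $T$ blocks, copy the registers for $T$ more layers and then project. By (R1) and (R2), the noise removed is at most $\nu^T$, and the contents that we need are unchanged. The circuit of Lemma A.1(1) now recovers $\tau(t,i,j)$ from the accumulator. At an invalid address it returns some real number, as the definition of a look-up allows.

**Step 5: Removing the projections.** The ideal run computes an output $f_*(x)$ of the program. Since $1/\rho\le q^T$, one more circuit brings it, at a layer $L_1=O(T)$, to the noiseless state with contents
$$z_*=\big(2,\ 2+\phi(f_*/\rho),\ 2+\phi(-f_*/\rho),\ 2,\dots,2\big).$$

By (D.4), each normalized layer is $q^{O(1)}$-Lipschitz. Compare the run that uses only the first $j$ projections with the run that uses only the first $j-1$. At the $j$-th projection they differ by the noise removed in the ideal run. Afterwards they pass through the same layers. Summing over the $O(1)$ values of $j$, we find that the true state satisfies
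$$|h^{L_1}-V_{L_1}z_*|\le q^{O(T)}\nu^T\le q^{O(T)}q^{(1-K)T}\qquad(x\in\Omega).$$
The implied constant does not depend on $K$. We fix $K$ so that the right side is at most $\eta:=q^{-(A+5)T}$. The true contents $\tilde z$ then satisfy $|\tilde z-z_*|\le\eta$, so all of them are at least one. The true noise is at most $\eta$.

**Step 6: Damping.** The normalized noise is now small. However, the normalization hides a factor $\lambda^{L_1-1}$, and the random output weights act on the unnormalized noise. The remaining layers remove this factor.

Take $\lambda_\ell=1/q$ for the next $K(L_1-1)$ layers and $\lambda_\ell=1$ afterwards. There is room for this if $C_*$ is large, and it gives $\lambda_2\cdots\lambda_{L-1}=1$. In these layers, every register receives its own content. Every neuron outside $J$ receives the negative of the content of register 1.

Here $S^\ell=J$ and $\|H^\ell\|\le q\Lambda\le q^2$. The projections $Q_\ell$ commute with restriction to $J$, so (D.1) gives $\|H^\ell_{JJ}\|\le1$.

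Suppose that the incoming state has contents $\tilde z$ and noise at most $q^2\eta$. Then $g=H^\ell h^{\ell-1}$ satisfies $|g|\le q^4\eta\le c_0$. All preactivations on $J$ are nonnegative, and all others are negative. Thus $h^\ell=V_\ell\tilde z+g|_J$, which has contents $\tilde z$ and noise $g|_J$. In the first of these layers, $|g|\le q^2\eta$. In the later ones, the incoming noise is supported on $J$ and does not increase, because $\|H^\ell_{JJ}\|\le1$.

It follows that $u^{L-1}=\rho h^{L-1}$, where $h^{L-1}$ has contents $\tilde z$ and noise at most $q^2\eta$. By the definition of $W^L$,
$$|\mathcal R[\theta](x)-f_*(x)|\le|\rho(\tilde z_2-\tilde z_3)-f_*(x)|+\rho\Lambda q^2\eta\le4\eta+2q^3\eta\le q^{-AT}.$$
This proves assertion 2. □

## Appendix E Proofs of Theorems 3.1 and 3.2

Write $N=n^2L^2\log(nM)$.

**Upper bounds.** Fix $A\ge1$ with $q^{-AT}\le N_0^{-\alpha/d}$ for all admissible $q,T,n$. Let $C_*\ge4$ be the constant of Proposition D.1 for the programs of Lemma B.2. Let $q$ be the largest power of two with $q^{C_*}\le nM$, and let $T=\lfloor L/C_*\rfloor$.

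If the constant $C$ in Theorem 3.1(a) is large, then
$$q\ge C_*,\qquad\log q\ge\frac{\log(nM)}{2C_*},\qquad T\ge\frac L{2C_*}.$$
Hence $q^{C_*}\le n\le q^T$ and $N_0\ge cN$. Proposition D.1 applies and gives $|\theta-\theta_0|_\infty\le M$. With Lemma B.2(1), it proves Theorem 3.2. With Lemma B.2(2), it gives
$$\|\mathcal R[\theta]-f\|_{L^p}^p\le C\big(N^{-\alpha p/d}+N^{-\beta/(d-1)}\big)\le CN^{-\mu p}.$$

**A separated family.** The lower bounds in (a) and (c) follow the usual entropy and VC dimension arguments; compare Petersen and Voigtlaender (2018), Siegel (2023), and Ou and Bölcskei (2024).

For every integer $m\ge1$, there are $m'\ge m$ disjoint sets $A_i\subset\Omega$ of equal volume, a number $\eta>0$, and functions $f_\omega\in\mathcal E$, $\omega\in\{0,1\}^{m'}$, such that
$$f_\omega=2\eta\,\omega_i\ \text{ on }A_i,\qquad\eta\,\operatorname{vol}\Big(\bigcup_iA_i\Big)^{1/p}\ge cm^{-\mu}.$$
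If $\mu=\alpha/d$, take $K=\{x_1\ge0\}$ and $j=\lceil m^{1/d}\rceil$. Place $j^d$ smooth bumps with disjoint supports in $K$, each equal to $cj^{-\alpha}$ on a cube $A_i$ of side $c/j$. Let $g$ be the sum of the bumps selected by $\omega$.

Otherwise, take $g=B$, $j=\lceil m^{1/(d-1)}\rceil$ and $K=\{x_1+\gamma\ge0\}$. Here $\gamma$ is the corresponding sum selected from $j^{d-1}$ bumps of height $cj^{-\beta}$ in $d-1$ variables. The set $A_i$ is the product of $(-cj^{-\beta},0)$ with the plateau of the $i$-th bump.

By the Varshamov–Gilbert bound, there are at least $e^{m/8}$ patterns $\omega$ at mutual Hamming distance at least $m'/4$. Suppose that $\mathrm{Err}(M)<c'm^{-\mu}$ for a small constant $c'$, where $M=\infty$ is allowed. By Markov's inequality, each $f_\omega$ has an approximant that is within $\eta/2$ of it on all but a fraction $1/16$ of $\bigcup_iA_i$. We obtain at least $e^{m/8}$ admissible networks with the following property.

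(S) For any two of them, on at least $1/8$ of $\bigcup_iA_i$, one value is at least $3\eta/2$ and the other is at most $\eta/2$.

**Proof of (c).** A ReLU architecture with $P$ parameters and $L$ layers has VC dimension $O(PL\log P)$ (Bartlett et al., 2019). Thus the sets $\{\mathcal R[\theta]>\eta\}$ form a class of VC dimension $V\le Cn^2L^2\log(nL)$. By Haussler (1995), such a class has at most $e(V+1)(2e/\delta)^V$ members whose pairwise symmetric differences have measure at least $\delta$ under a given probability measure. With (S), this gives $m\le CV$. Taking $m$ to be a sufficiently large multiple of $n^2L^2\log(nL)$ proves (c).

**Lower bound in (a).** Assume (2.2) and put $\kappa=\Lambda+nM$. Every admissible $\theta$ satisfies
$$\|W^1\|\le C\sqrt n,\qquad\|W^\ell\|\le\kappa\quad(\ell\ge2),\qquad|b^\ell|\le\sqrt nM.\tag{E.1}$$
Hence $|u^\ell|\le C\ell\sqrt n\,\kappa^{\ell-1}$ on $\Omega$. Changing one layer at a time, we find that two admissible parameters satisfy
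$$\sup_\Omega|\mathcal R[\theta]-\mathcal R[\theta']|\le CL^2n^{3/2}\kappa^L|\theta-\theta'|_\infty .$$
By (S), our networks have mutual uniform distance at least $\eta\ge cm^{-\mu}$. Their parameters lie in a cube of side at most $2$ and dimension at most $Cn^2L$. Counting subcubes and using $\log n\le L\log(nM)$, we obtain
$$m\le Cn^2L\big(L\log(nM)+\log m\big).$$
Since $\log N\le CL\log(nM)$, this fails when $m$ is a sufficiently large multiple of $N$. Thus $\mathrm{Err}(M)\ge cN^{-\mu}$.

**Proof of (b).** Assume (2.2), let $\theta$ be admissible, and let $\psi$ be the realization obtained by deleting its biases. By (E.1) and $\sqrt nM\le\kappa/\sqrt n$,
$$|\mathcal R[\theta]-\psi|\le L\kappa^Ln^{-1/2}\le(2+nM)^{CL}n^{-1/2}\le n^{-1/4},$$
provided that the constant $c$ in (b) is small.

Take $f=B\,\mathbb I_{\{x_1\ge0\}}\in\mathcal E$. We have $f(x/2)=f(x)$, whereas $\psi(x/2)=\psi(x)/2$. Hence
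$$f(x)=2(f-\psi)(x/2)-(f-\psi)(x),$$
and so $\|f\|_{L^p}\le C\|f-\psi\|_{L^p}$. For $n\ge C$, it follows that $\|f-\mathcal R[\theta]\|_{L^p}\ge c$. □

## References

Bailey, B., Ji, Z., Telgarsky, M., Xian, R., 2019. Approximation power of random neural networks. arXiv:1906.07709.

Bartlett, P.L., Harvey, N., Liaw, C., Mehrabian, A., 2019. Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. Journal of Machine Learning Research 20 (63), 1–17.

Bombari, S., Amani, M.H., Mondelli, M., 2022. Memorization and optimization in deep neural networks with minimum over-parameterization. arXiv:2205.10217.

Daubechies, I., DeVore, R., Foucart, S., Hanin, B., Petrova, G., 2022. Nonlinear approximation and (deep) ReLU networks. Constructive Approximation 55, 127–172.

Giannou, A., Rajput, S., Papailiopoulos, D., 2023. The expressive power of tuning only the normalization layers. In: Conference on Learning Theory.

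Glorot, X., Bengio, Y., 2010. Understanding the difficulty of training deep feedforward neural networks. In: International Conference on Artificial Intelligence and Statistics, pp. 249–256.

Haussler, D., 1995. Sphere packing numbers for subsets of the Boolean n-cube with bounded Vapnik–Chervonenkis dimension. Journal of Combinatorial Theory, Series A 69 (2), 217–232.

He, K., Zhang, X., Ren, S., Sun, J., 2015. Delving deep into rectifiers: surpassing human-level performance on ImageNet classification. In: IEEE International Conference on Computer Vision, pp. 1026–1034.

Ji, Z., Telgarsky, M., Xian, R., 2020. Neural tangent kernels, transportation mappings, and universal approximation. In: International Conference on Learning Representations.

Kolmogorov, A.N., Tikhomirov, V.M., 1959. ε-entropy and ε-capacity of sets in function spaces. Uspekhi Matematicheskikh Nauk 14 (2), 3–86.

Li, B., Shen, Z., Yang, H., Zhang, S., 2026. Optimal tradeoffs between network size and parameter magnitude in neural approximation and minimax regression. arXiv:2609.25710.

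Lu, J., Shen, Z., Yang, H., Zhang, S., 2021. Deep network approximation for smooth functions. SIAM Journal on Mathematical Analysis 53 (5), 5465–5506.

Nagler, T., 2026. Optimal approximation of smooth functions by ReLU neural networks. arXiv:2610.22693.

Ou, W., Bölcskei, H., 2024. Covering numbers for deep ReLU networks with applications to function approximation and nonparametric regression. arXiv:2410.06378.

Ou, W., Schenkel, P., Bölcskei, H., 2024. Three quantization regimes for ReLU networks. arXiv:2405.01952.

Petersen, P., Voigtlaender, F., 2018. Optimal approximation of piecewise smooth functions using deep ReLU neural networks. Neural Networks 108, 296–330.

Shen, Z., Yang, H., Zhang, S., 2022. Optimal approximation rate of ReLU networks in terms of width and depth. Journal de Mathématiques Pures et Appliquées 157, 101–135.

Shin, Y., Zhang, Z., Karniadakis, G.E., 2024. Theoretical foundations of physics-informed neural networks and deep neural operators: a brief review. In: Handbook of Numerical Analysis, vol. 25, Chapter 6. Elsevier.

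Siegel, J.W., 2023. Optimal approximation rates for deep ReLU neural networks on Sobolev and Besov spaces. Journal of Machine Learning Research 24. arXiv:2211.14400.

Vershynin, R., 2018. High-Dimensional Probability. Cambridge University Press.

Xiong, Z., Liao, F., Kyrillidis, A., 2023. Strong lottery ticket hypothesis with ε-perturbation. In: International Conference on Artificial Intelligence and Statistics. arXiv:2210.16589.

Yang, Y., 2024. On the optimal approximation of Sobolev and Besov functions using deep ReLU neural networks. arXiv:2409.00901.

Yarotsky, D., 2017. Error bounds for approximations with deep ReLU networks. Neural Networks 94, 103–114.

Yarotsky, D., 2018. Optimal approximation of continuous functions by very deep ReLU networks. In: Conference on Learning Theory. arXiv:1802.03620.

Yarotsky, D., Zhevnerchuk, A., 2020. The phase diagram of approximation rates for deep neural networks. Advances in Neural Information Processing Systems 33. arXiv:1906.09477.

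Yun, C., Sra, S., Jadbabaie, A., 2019. Small ReLU networks are powerful memorizers: a tight analysis of memorization capacity. Advances in Neural Information Processing Systems 32. arXiv:1810.07770.

Zeng, Y., Lee, K., 2023. The expressive power of low-rank adaptation. arXiv:2310.17513.
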